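# Path following in a Hilbert space with the statistical dimension in place of the number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a feasible, strictly convex quadratic programming problem in a Hilbert space with $m$ linear inequality constraints. The standard estimate for path-following algorithms is $O(\sqrt m)$ Newton steps per digit of accuracy. We show that, up to powers of $\ln m$, the number $m$ can be replaced by a quantity $K$ with two properties. First, $K$ is at most the expected number of constraints that bind when white noise is added to the linear term of the cost, maximized over the noise level. Second, $K$ is at most the statistical dimension of a cone determined by the problem, and hence at most the rank of the constraints. In a state-constrained control example of rank $m$ one has $K=O(\ln m)$.

The algorithm is deterministic, and noise appears only in its analysis. It needs an upper bound for the Lagrange multipliers, works in exact arithmetic, inverts two $m\times m$ matrices per step, and returns a nearly feasible, nearly optimal point.

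## 1 Introduction

Faybusovich and Moore [4] carried the logarithmic barrier method over to strictly convex quadratic programming in a Hilbert space. With the best choice of the update parameter, their method gains a digit of accuracy in $O(\sqrt m)$ Newton steps. For linear programming, Lee and Sidford [6], building on Vaidya's volumetric barrier [13], replaced $m$ by the rank of the constraints, up to logarithmic factors. Later work has lowered the cost of an iteration (see the discussion in [7]) or the number of iterations for special matrices [14].

In an infinite-dimensional space the rank is of little help, because the constraints are usually linearly independent. On the other hand, a quadratic cost does not push the solution to a vertex, and often only a few constraints bind. Such structure has been used to make each step cheaper, by discarding constraints [5] or by sketching [10]. We ask whether it also makes the steps fewer. *What takes the place of the dimension when the Riemannian metric contains, as in [4], the Hessian of the cost?*

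We answer with a function $\nu(\sigma)$, which averages the number of independent binding constraints over noise levels up to $\sigma$. Let $M$ be a given bound for the sum of the multipliers of the normalized constraints, let $0<\varepsilon\le M^2$, and put $K=\sup_{\sigma\le M}\nu(\sigma)$. Our algorithm reaches cost error $\varepsilon$ and constraint violation $\varepsilon/M$ in
$$
O\Big(\sqrt{1+K}\;\ln^5(2m)\;\ln\frac{(2+K)M^2}{\varepsilon}\Big)
$$
Newton steps (Theorem 3.2). No nondegeneracy is assumed. For homogeneous systems of strict linear inequalities we obtain an iteration bound which, up to logarithms, refines both the $\sqrt{\text{rank}}$ bound and the bound for the accelerated perceptron [11] (Corollary 3.1).

Weighting the constraints by leverage scores is the idea of [13] and [6], and our centering equation is modelled on its primal-dual form in [3]. We include the cost in these scores, which turns them into the ridge leverage scores of [1]. The main new ingredient is Theorem 2.1, which bounds the total weight by $\nu$. Proposition 2.2 is a converse, up to logarithmic factors in the weight and in the noise level.

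## 2 Duality, weighted trajectories and binding constraints

Let $X$ be a closed subspace of a Hilbert space, and let $Q$ be a bounded symmetric operator that is bounded below by a positive multiple of the identity. Consider the problem
$$
f(x)=\langle a_0,x\rangle+\tfrac12\langle Qx,x\rangle\to\min,\qquad \langle a_i,x\rangle\le b_i\ \ (i=1,\dots,m),\qquad x\in X. \tag{1}
$$
We assume that the feasible set $P$ is not empty, and denote the solution by $x^*$.

From now on $X$ carries the inner product defined by $Q$, and $a_i\in X$ represents the $i$-th functional in this inner product. We delete functionals that vanish on $X$ and scale the others so that $\|a_i\|=1$. Before Lemma 3.2 we use only that $a_i\ne0$. After adding a constant,
$$
f(x)=\tfrac12\|x-z\|^2,
$$
where $z$ is the unconstrained minimizer. Thus $x^*$ is the projection of $z$ onto $P$, and $z-x^*=\sum\lambda_i^*a_i$ for a vector $\lambda^*\ge0$ of Lagrange multipliers. All constants implied by $O(\cdot)$ are absolute.

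Let $V=\operatorname{span}\{a_1,\dots,a_m\}$ and let $g$ be a standard Gaussian vector in $V$. For $\sigma>0$ put
$$
\nu(\sigma)=\frac{\mathbb E\operatorname{dist}^2(z+\sigma g,P)-\operatorname{dist}^2(z,P)}{\sigma^2}. \tag{2}
$$
Since $P$ is invariant under translations orthogonal to $V$, any larger finite-dimensional subspace gives the same $\nu$. In particular, $\nu$ does not depend on the inequalities chosen to describe $P$.

Let $k(\sigma)$ be the expected rank of the constraints that bind at the projection of $z+\sigma g$ onto $P$. For a closed convex cone $T\subset V$, let $g_T$ be the projection of $g$ onto $T$. The *statistical dimension* of $T$ is $\delta(T)=\mathbb E\|g_T\|^2\le\dim V$ (see [2]). We use the cones
$$
T_0=\operatorname{cone}\{a_1,\dots,a_m\},\qquad T_*=\operatorname{cone}\{a_1,\dots,a_m,\;x^*-z\}.
$$
The following facts are of a kind familiar in statistics (compare [8], [9]).

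**Proposition 2.1** *For every $\sigma>0$,*
$$
\nu(\sigma)=\frac1{\sigma^2}\int_0^{\sigma^2}k(\sqrt t)\,dt, \tag{3}
$$
$$
\nu(\sigma)\le\delta(T_*),\qquad \nu(\sigma)\le\delta(T_0)+\frac{2\|z-x^*\|\sqrt{\delta(T_0)}}{\sigma}. \tag{4}
$$
*In particular, $0\le\nu\le m$ and $\sigma^2\nu(\sigma)$ is nondecreasing.*

**Proof:** We may work in $V$. The function $\varphi=\operatorname{dist}^2(\cdot,P)$ has a Lipschitz gradient. The points that project onto the relative interior of a given face $F$ form a convex set. On this set $\varphi$ is the squared distance to the affine hull of $F$, and $\operatorname{codim}F$ is the rank of the binding constraints. Hence $\frac12\Delta\varphi$ equals this rank almost everywhere. The heat equation gives $\frac{d}{dt}\mathbb E\varphi(z+\sqrt t\,g)=k(\sqrt t)$, which proves (3).

Let $T$ be $T_0$ or $T_*$. The vector $g-g_T$ lies in the polar cone of $T$, so $x^*+\sigma(g-g_T)\in P$. Therefore
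$$
\varphi(z+\sigma g)\le\|z-x^*\|^2+2\sigma\langle z-x^*,g_T\rangle+\sigma^2\|g_T\|^2 .
$$
For $T=T_0$ apply the Cauchy–Schwarz inequality to the middle term. The cone $T_*$ contains $\pm(z-x^*)$, so for $T=T_*$ the middle term equals $2\sigma\langle z-x^*,g\rangle$ and has mean zero. ∎

Put $G_{ij}=\langle a_i,a_j\rangle$ and $c_i=b_i-\langle a_i,z\rangle$. For $\lambda\in\mathbb R^m$ define
$$
x(\lambda)=z-\sum\lambda_ia_i,\qquad s=s(\lambda)=c+G\lambda,\qquad h(\lambda)=-c^T\lambda-\tfrac12\lambda^TG\lambda .
$$
Here $s$ is the vector of slacks at $x(\lambda)$ and $h$ is the dual function. We have $\nabla h=-s$ and
$$
f(x(\lambda))-h(\lambda)=\lambda^Ts. \tag{5}
$$
Weak duality for the problem with $z+y$ in place of $z$ reads
$$
\tfrac12\operatorname{dist}^2(z+y,P)\ge h(\lambda)+\Big\langle y,\sum\lambda_ia_i\Big\rangle\qquad(\lambda\ge0). \tag{6}
$$
We call $\lambda$ *interior* if $\lambda>0$ and $s>0$. For such $\lambda$ put
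$$
\gamma=I+\sum\frac{\lambda_i}{s_i}\,a_i\otimes a_i,\qquad Y=I-\gamma^{-1}.
$$
Then $0\preceq Y\preceq I$, the operator $Y$ vanishes on $V^\perp$, and
$$
\operatorname{tr}Y=\sum\frac{\lambda_i}{s_i}\langle a_i,\gamma^{-1}a_i\rangle. \tag{7}
$$
The central trajectory of [4] is given by $\beta\lambda_is_i=1$, and on it $\beta\gamma$ is the Riemannian metric of [4].

We now change the right-hand side of this equation. Fix $p\ge2\ln(4m)$ and $\alpha=1-1/p$, so that $\alpha>1/2$. For an interior $\lambda$ and $\beta>0$ define
$$
w_i=\beta\lambda_is_i,\qquad d_i=\frac{w_i^{\alpha}}{\beta s_i^2}=w_i^{-1/p}\,\frac{\lambda_i}{s_i},\qquad A=I+\sum d_i\,a_i\otimes a_i, \tag{8}
$$
$$
\tau_i=d_i\langle a_i,A^{-1}a_i\rangle\in(0,1),\qquad W=\sum\tau_i,\qquad r_i=\ln w_i-\ln\tau_i. \tag{9}
$$
The *weighted trajectory* is defined by the equation $r=0$. We shall need only approximate solutions of it.

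**Lemma 2.1** *If $\|r\|_\infty\le1/2$, then*
$$
\langle a_i,\gamma^{-1}a_i\rangle\le4e\beta s_i^2\quad(i=1,\dots,m),\qquad W\le1+2e\operatorname{tr}Y. \tag{10}
$$

**Proof:** We have $\tau_i/2\le w_i\le2\tau_i\le2$ and
$$
\frac{\langle a_i,A^{-1}a_i\rangle}{\beta s_i^2}=\frac{\tau_i}{w_i^\alpha}=\tau_i^{1-\alpha}e^{-\alpha r_i}\le2. \tag{11}
$$
Hence $a_i\otimes a_i/(\beta s_i^2)\preceq2A$. Call $i$ *heavy* if $w_i\ge(4m)^{-2}$. For heavy $i$ we have $w_i^{-1/p}\le e$, so $d_i\le e\lambda_i/s_i$. For the other indices $w_i^\alpha\le1/(4m)$, so $d_i\,a_i\otimes a_i\preceq A/(2m)$. Summing gives $A\preceq e\gamma+A/2$. Thus $\gamma^{-1}\preceq2eA^{-1}$, and (11) yields the first inequality.

Since $\lambda_i/s_i\le2d_i$, we also have $\gamma\preceq2A$. By (7), $\operatorname{tr}Y\ge\frac1{2e}\sum_{i\text{ heavy}}\tau_i$. The remaining $\tau_i$ add up to at most $2m(4m)^{-2}\le1$. ∎

**Theorem 2.1** *Let $C_0=8e\cdot51^2$. If $\|r\|_\infty\le1/2$ and $\sigma^2=C_0p/\beta$, then*
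$$
W\le3+\tfrac12C_0\,p\,\nu(\sigma),\qquad \lambda^Ts\le\sigma^2\big(1+\nu(\sigma)\big). \tag{12}
$$

**Proof:** We construct a dual feasible point that profits from the noise in proportion to $W$. Put
$$
t=(8ep\beta)^{-1/2},\qquad v_i=\frac{t\langle a_i,\gamma^{-1}g\rangle}{s_i}.
$$
Then $\sum\lambda_iv_ia_i=t(\gamma-I)\gamma^{-1}g=tYg$. By (10) and $\gamma^{-2}\preceq\gamma^{-1}$, each $v_i$ is a centered Gaussian variable with variance at most $1/(2p)$. So the event $\Omega=\{\|v\|_\infty\le1\}$ satisfies $\mathbb P(\Omega^c)\le2me^{-p}\le1/8$. This event is invariant under $g\mapsto-g$.

The vector with components $\lambda_i'=\lambda_i(1+\mathbf 1_\Omega v_i)$ is nonnegative, and
$$
h(\lambda')=h(\lambda)-\mathbf 1_\Omega\Big(\sum\lambda_is_iv_i+\tfrac12t^2\|Yg\|^2\Big).
$$
Apply (6) to $\lambda'$ and $y=\sigma g$, and take expectations. The terms that are odd in $g$ disappear. Since $\operatorname{tr}Y^2\le\operatorname{tr}Y$,
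$$
\tfrac12\mathbb E\operatorname{dist}^2(z+\sigma g,P)\ge h(\lambda)-\tfrac12t^2\operatorname{tr}Y+\sigma t\,\mathbb E\big[\mathbf 1_\Omega\langle Yg,g\rangle\big].
$$
If $g_j$ is a coordinate of $g$ in an orthonormal eigenbasis of $Y$ on $V$, then $\mathbb E[\mathbf 1_{\Omega^c}g_j^2]\le\sqrt{3/8}<2/3$. The last expectation is therefore at least $\frac13\operatorname{tr}Y$.

By (5), $h(\lambda)\ge f(x^*)-\lambda^Ts$, and $\lambda^Ts=\sum w_i/\beta\le2W/\beta$. Also $\beta\sigma t=51$ and $\beta t^2\le1$. Multiplying by $\beta$, and using (10) and $16.5>6e$, we get
$$
\tfrac12\beta\sigma^2\nu(\sigma)\ge-2W+16.5\operatorname{tr}Y\ge-2W+3(W-1)=W-3 .
$$
This is the first inequality. The second follows from $\lambda^Ts\le2W/\beta\le6/\beta+\sigma^2\nu(\sigma)$. ∎

The analysis in [4] rests on the fact that the unit ball of the metric $\beta\gamma$ around the current point lies in $P$. Lemma 2.1 gives this property with $4e\beta$ in place of $\beta$. The next statement shows that every choice of weights with this property has total weight at least of order $\nu/p$, with $\nu$ taken at a somewhat lower noise level.

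**Proposition 2.2** *Let $\lambda$ be interior and suppose that $\langle a_i,\gamma^{-1}a_i\rangle\le\beta s_i^2$ for all $i$. Then, for $\sigma^2=1/(4p\beta)$,*
$$
\nu(\sigma)\le1+(8p+1)\sum w_i .
$$

**Proof:** Let $\Omega$ be the event that $\sigma|\langle a_i,\gamma^{-1}g\rangle|\le s_i$ for all $i$. Then $\mathbb P(\Omega^c)\le2me^{-2p}\le2m(4m)^{-4}$. The point $x'=x(\lambda)+\mathbf 1_\Omega\sigma\gamma^{-1}g$ lies in $P$. We have $z+\sigma g-x'=z-x(\lambda)+\sigma\zeta$, where $\zeta=Yg$ on $\Omega$ and $\zeta=g$ on $\Omega^c$. The vector $\zeta$ is odd in $g$, and by (7)
$$
\mathbb E\|\zeta\|^2\le\operatorname{tr}Y+m\sqrt{3\,\mathbb P(\Omega^c)}\le\sum w_i+1 .
$$
By (5) and (6), $\|z-x(\lambda)\|^2\le\operatorname{dist}^2(z,P)+2\sum w_i/\beta$. Substitute these estimates in (2). ∎

## 3 A Weighted Path-Following Algorithm

We apply Newton's method to the equation $r=0$. Products and functions of vectors in $\mathbb R^m$ are taken componentwise. At a given pair $(\lambda,\beta)$ put
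$$
(u,v)_\tau=\sum\tau_iu_iv_i,\qquad |u|=(u,u)_\tau^{1/2},\qquad \|u\|_*=\max\{|u|,\|u\|_\infty\}.
$$
For vectors, $O(\cdot)$ refers to the norm $\|\cdot\|_*$. Since $\|uv\|_*\le\|u\|_*\|v\|_*$, both $e^u-1-u$ and $\ln(1+u)-u$ are $O(\|u\|_*^2)$ when $\|u\|_*\le1/2$.

Define the $m\times m$ matrices
$$
\Pi_{ij}=\sqrt{d_id_j}\,\langle a_i,A^{-1}a_j\rangle,\qquad S_{ij}=\Pi_{ij}^2/\tau_i,\qquad N=I-S .
$$
They require one matrix inversion, because $\Pi=I-\big(I+\operatorname{diag}(\sqrt d)\,G\operatorname{diag}(\sqrt d)\big)^{-1}$ and $\tau_i=\Pi_{ii}$.

**Lemma 3.1** *The matrix $S$ is self-adjoint with respect to $(\cdot,\cdot)_\tau$, its spectrum lies in $[0,1]$, and $\|S\zeta\|_*\le|\zeta|$ for all $\zeta$. If $\|\eta\|_*\le1/8$ and $\tau'$ is obtained from $\tau$ by replacing $d$ with $de^\eta$, then*
$$
\ln\tau'-\ln\tau=N\eta+O(\|\eta\|_*^2). \tag{13}
$$

**Proof:** Put $\bar a_i=\sqrt{d_i}\,A^{-1/2}a_i$. Then $\Pi_{ij}=\langle\bar a_i,\bar a_j\rangle$ and $\sum\bar a_i\otimes\bar a_i\preceq I$. For a symmetric operator $Z$ of finite rank let $q(Z)_i=\langle Z\bar a_i,\bar a_i\rangle/\tau_i$. We have $|q(Z)_i|\le\|Z\|$ and $|q(Z)|^2\le\sum\|Z\bar a_i\|^2\le\|Z\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Thus
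$$
\|q(Z)\|_*\le\|Z\|_{HS}.
$$
Take $Z=\sum\zeta_j\,\bar a_j\otimes\bar a_j$. Then $q(Z)=S\zeta$ and
$$
\|Z\|_{HS}^2=(\zeta,S\zeta)_\tau\le|\zeta|\,\|Z\|_{HS}.
$$
Hence $\|Z\|_{HS}\le|\zeta|$. Together with the symmetry of $\tau_iS_{ij}$, this proves the assertions about $S$.

Now let $\zeta=e^\eta-1$, so that $\|\zeta\|_*\le1/7$. The new operator $A$ is $A^{1/2}(I+Z)A^{1/2}$. Therefore $\tau_i'=e^{\eta_i}\langle(I+Z)^{-1}\bar a_i,\bar a_i\rangle$, that is,
$$
\tau'/\tau=e^\eta\Big(1-S\zeta+q\big(Z^2(I+Z)^{-1}\big)\Big).
$$
The last term has norm at most $2|\zeta|^2$, and $S\zeta=S\eta+O(\|\eta\|_*^2)$. Taking logarithms gives (13). ∎

With a vector $v\in\mathbb R^m$ we associate
$$
\xi=\sum\lambda_iv_ia_i,\qquad u_i=\frac{\langle a_i,\xi\rangle}{s_i},\qquad \eta_0=\alpha(u+v)-2u,\qquad Jv=u+v-N\eta_0. \tag{14}
$$
Replacing $\lambda$ by $\lambda(1+v)$ replaces $s$ by $s(1+u)$. By (8) and (13), $Jv$ is the first-order change of $r$.

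**Proposition 3.1** *If $\|r\|_\infty\le1/(12p)$, then $\|u\|_*+\|v\|_*=O(p^2\|Jv\|_*)$ for every $v$. In particular, $J$ is invertible.*

**Proof:** Put $y=Jv=(I-\alpha N)(u+v)+2Nu$ and $B=(I-\alpha N)^{-1}$. Then
$$
v=By-(I+2BN)u .
$$
The matrices here are functions of $N$, which is self-adjoint for $(\cdot,\cdot)_\tau$ with spectrum in $[0,1]$. Hence $I\preceq B\preceq pI$ and $B\preceq I+2BN\preceq3B$. With $U=(u,Bu)_\tau^{1/2}$ we obtain
$$
|u|\le U,\qquad |v|\le p|y|+3\sqrt p\,U,\qquad (u,v)_\tau\le\sqrt p\,U|y|-U^2 .
$$
By (14), $\beta\|\xi\|^2=\sum w_iu_iv_i$. Since $|w_i/\tau_i-1|\le1/(6p)$,
$$
0\le\beta\|\xi\|^2\le(u,v)_\tau+\frac{|u||v|}{6p}\le2\sqrt p\,U|y|-\tfrac12U^2 .
$$
It follows that
$$
|u|\le U\le4\sqrt p\,|y|,\qquad \beta\|\xi\|^2\le8p|y|^2,\qquad |v|\le13p|y| .
$$

It remains to bound the maximum norms. By (10) and the Cauchy–Schwarz inequality,
$$
u_i^2\le4e\beta\langle\gamma\xi,\xi\rangle=4e\Big(\beta\|\xi\|^2+\sum w_ju_j^2\Big)=O(p|y|^2).
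$$
Finally, (14) can be written as $(u+v)/p=y-2u-S\eta_0$. Lemma 3.1 gives $\|S\eta_0\|_\infty\le|\eta_0|=O(p|y|)$. Hence $\|v\|_\infty=O(p^2\|y\|_*)$. ∎

Let $\kappa>0$ be a small absolute constant. We call $(\lambda,\beta)$ *centered* if $\lambda$ is interior and $\|r\|_*\le\kappa p^{-4}$. One *Newton step* is the update
$$
v=-J^{-1}r,\qquad \lambda^+=\lambda(1+v),\qquad \beta^+=\beta e^{\theta},\qquad \theta=\frac{\kappa^2}{p^4\sqrt{1+W}}. \tag{15}
$$
It takes two inversions and a bounded number of products of $m\times m$ matrices, together with $O(m)$ evaluations of elementary functions.

**Proposition 3.2** *If $\kappa$ is sufficiently small, the step (15) maps centered pairs to centered pairs.*

**Proof:** We use the norm at the old pair. The implied constants do not depend on $\kappa$. By Proposition 3.1, $\|u\|_*+\|v\|_*=O(\kappa p^{-2})$, so $\lambda^+$ is interior. The vector with all components equal to $\theta$ has norm at most $\kappa^2p^{-4}$. Therefore
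$$
\ln w^+-\ln w=\theta+\ln(1+u)+\ln(1+v)=u+v+O(\kappa^2p^{-4}),
$$
$$
\eta:=\ln d^+-\ln d=\alpha(\ln w^+-\ln w)-\theta-2\ln(1+u)=\eta_0+O(\kappa^2p^{-4}).
$$
In particular, $\|\eta\|_*=O(\kappa p^{-2})$. By Lemma 3.1, $N$ has norm at most $2$ with respect to $\|\cdot\|_*$. So (13) gives
$$
r^+=r+Jv+O(\kappa^2p^{-4})=O(\kappa^2p^{-4}).
$$
It also gives $\tau^+\le2\tau$. Hence $r^+$ is $O(\kappa^2p^{-4})$ in the norm at the new pair, and this is at most $\kappa p^{-4}$ for small $\kappa$. ∎

We fix such a $\kappa$ and turn to the starting point. Suppose that we are given $M>0$ such that
$$
\sum\lambda_i^*\le M\quad\text{for some vector }\lambda^*\text{ of Lagrange multipliers.} \tag{16}
$$
For instance, if $\bar x\ne z$ is strictly feasible, one can take $M=f(\bar x)/\min_i(b_i-\langle a_i,\bar x\rangle)$.

Condition (16) implies $\|z-x^*\|\le M$ and $c_i\ge-M$. Constraints with $c_i>3M$ do not bind at $x^*$, and we set them aside. Number the others $1,\dots,n-1$, and add the trivial constraint with $a_n=0$, $b_n=0$. Put
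$$
p=2\ln(4m+4),\qquad L=C_1p^4,
$$
where $C_1\ge1$ is a large absolute constant. Consider the following auxiliary problem in $X\times\mathbb R$:
$$
\tfrac12\|x-z\|^2+\tfrac12(t+2LM)^2\to\min,\qquad \frac{\langle a_i,x\rangle}{L}-t\le\frac{b_i}{L}\quad(i=1,\dots,n). \tag{17}
$$
We mark its data with a hat. Its normals $\hat a_i=(a_i/L,-1)$ are nonzero and $p\ge2\ln(4n)$, so all the preceding results apply to it.

**Lemma 3.2** *Assume (16) and $0<\varepsilon\le M^2$.*

*(a) If $(x,t)$ is feasible for (17) and its cost is within $\varepsilon$ of the optimum, then*
$$
f(x)\le f(x^*)+\varepsilon,\qquad \|x-x^*\|^2\le2\varepsilon,\qquad \langle a_i,x\rangle\le b_i+\varepsilon/M\ \text{ for all constraints of (1)}. \tag{18}
$$

*(b) For all $\sigma>0$, $\hat\nu(\sigma)\le1+\nu(\sigma)$ and $\hat\nu(\sigma)=O(1+\sqrt p\,M/\sigma)$.*

*(c) Let $\Lambda=L^3M$, and let $D\in[1,2]$ solve $D^{p+1}=n(1+D)$. If $C_1$ is large enough, the pair*
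$$
\lambda_i=\frac\Lambda n\quad(i=1,\dots,n),\qquad \beta=\frac{D}{(1+D)\Lambda^2} \tag{19}
$$
*is centered for (17).*

**Proof:** (a) At a feasible point $t\ge0$ and
$$
f(x)\ge f(x^*)-\sum\lambda_i^*(\langle a_i,x\rangle-b_i)\ge f(x^*)-LMt .
$$
The cost at $(x,t)$ exceeds the cost at $(x^*,0)$ by
$$
f(x)-f(x^*)+2LMt+\tfrac12t^2\ \ge\ \max\{LMt,\ f(x)-f(x^*)\}.
$$
So $(x^*,0)$ solves (17), and the excess is also at least $\frac12\|x-x^*\|^2$. This gives (18) for the retained constraints. The others hold because $\|x-z\|\le M+\sqrt{2\varepsilon}<3M$.

(b) Use the Gaussian vector $(g,g_0)$ in $V\times\mathbb R$. We have $\hat z=(z,-2LM)$ and $\operatorname{dist}^2(\hat z,\hat P)=\|z-x^*\|^2+4L^2M^2$. Since $P\times\{0\}\subset\hat P$,
$$
\operatorname{dist}^2\big(\hat z+\sigma(g,g_0),\hat P\big)\le\operatorname{dist}^2(z+\sigma g,P)+(2LM-\sigma g_0)^2 ,
$$
which gives the first bound.

Let $\mu=\max_{i\le n}\langle a_i,g\rangle\ge0$, so that $\mathbb E\mu^2=O(p)$. The point $(x^*+\sigma g,\ \sigma\mu/L)$ lies in $\hat P$. The same squared distance is therefore at most $\|z-x^*\|^2+(2LM-\sigma g_0+\sigma\mu/L)^2$. Hence
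$$
\hat\nu(\sigma)\le1+\frac{4M\,\mathbb E\mu}{\sigma}+\frac{\mathbb E\mu^2}{L^2},
$$
which gives the second bound.

(c) The root $D$ exists because $1<2n$ and $2^{p+1}>3n$. We have $\hat G_{ij}=1+O(L^{-2})$ and $|\hat c_i|=|c_i/L-2LM|\le5\Lambda/L^2$. Thus, up to factors $1+O(L^{-2})$,
$$
s_i=\Lambda,\qquad w_i=\frac{D}{n(1+D)}=D^{-p},\qquad d_i=\frac Dn .
$$
Since $\|\hat a_i-\hat a_n\|\le1/L$, the operator $A$ differs from $I+D\,\hat a_n\otimes\hat a_n$ by $O(1/L)$ in norm. Hence $\tau_i=\frac{D}{n(1+D)}\big(1+O(1/L)\big)$. It follows that $W=O(1)$ and $\|r\|_*=O(1/L)$. ∎

The algorithm starts from (19), performs the steps (15) for problem (17) until $\lambda^Ts\le\varepsilon$, and returns the $X$-component $x$ of $\hat x(\lambda)$. It does not need to know $\nu$.

**Theorem 3.1** *Assume (16) and $0<\varepsilon\le M^2$. Put $\sigma_j=2^{-j}M$, and let $j_\varepsilon$ be the least $j\ge0$ with $\sigma_j^2(2+\nu(\sigma_j))\le\varepsilon$. Then the algorithm returns a point satisfying (18) after*
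$$
O\Big(\ln^5(2m)\sum_{j=0}^{j_\varepsilon-1}\sqrt{1+\min\{\nu(\sigma_j),\,2^j\}}\Big) \tag{20}
$$
*Newton steps.*

**Proof:** Note that $1\le j_\varepsilon<\infty$. All iterates are centered, by Lemma 3.2(c) and Proposition 3.2. The output satisfies (18), by (5), (6) and Lemma 3.2(a).

Associate with each iterate the number $\sigma=\sqrt{C_0p/\beta}$. Theorem 2.1 and Lemma 3.2(b) give
$$
\lambda^Ts\le\sigma^2\big(2+\nu(\sigma)\big),\qquad 1+W=O\big(p^{3/2}(1+\min\{\nu(\sigma),M/\sigma\})\big).
$$
The first bound is nondecreasing in $\sigma$, so no step is taken from an iterate with $\sigma\le\sigma_{j_\varepsilon}$.

Let $0\le j<j_\varepsilon$ and $\sigma_{j+1}<\sigma\le\sigma_j$. Then $\nu(\sigma)\le4\nu(\sigma_j)$ by Proposition 2.1, and $M/\sigma\le2^{j+1}$. On this range $\ln\beta$ varies by $\ln4$. By (15), the number of steps that start in it is
$$
O\Big(p^{19/4}\sqrt{1+\min\{\nu(\sigma_j),2^j\}}\Big).
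$$

For $\sigma>M$ we have $1+W=O(p^{3/2})$, and initially $\sigma=O(p^{13}M)$. The number of steps with $\sigma>M$ is therefore $O(p^{19/4}\ln p)=O(p^5)$. Since $p=O(\ln(2m))$, this proves (20). ∎

**Theorem 3.2** *Assume (16) and $0<\varepsilon\le M^2$, and put $K=\sup_{0<\sigma\le M}\nu(\sigma)$. The number of Newton steps is*
$$
O\Big(\sqrt{1+K}\;\ln^5(2m)\;\ln\frac{(2+K)M^2}{\varepsilon}\Big).
$$
*Moreover, $K\le\sup_{0<\sigma\le M}k(\sigma)$ and $K\le\delta(T_*)\le\operatorname{rank}G$.*

**Proof:** We have $j_\varepsilon\le\lceil\log_4((2+K)M^2/\varepsilon)\rceil$. Now use (20), (3) and (4). ∎

**Corollary 3.1** *Let $a_1,\dots,a_m$ be unit vectors. Suppose we are given $\rho\in(0,1]$ such that some unit vector $\bar x$ satisfies $\langle a_i,\bar x\rangle\le-\rho$ for all $i$. Then a solution of the system $\langle a_i,x\rangle<0$ $(i=1,\dots,m)$ is found in*
$$
O\Big(\sqrt{1+\delta(T_0)}\;\ln^5(2m)\,\ln(2m/\rho)\Big)
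$$
*Newton steps. Here $\delta(T_0)\le\operatorname{rank}G$ and $\delta(T_0)=O(\rho^{-2}\ln(2m))$.*

**Proof:** Take $z=0$ and $b_i=-1$. Then $\sum\lambda_i^*=\|x^*\|^2\le\rho^{-2}$. Take $M=\rho^{-2}$ and $\varepsilon=M/2$. By (18), the output satisfies $\langle a_i,x\rangle\le-1/2$.

Write $\delta=\delta(T_0)$ and $\sigma_*=1/(6\rho\sqrt{1+\delta})$. The second inequality in (4) gives $\sigma^2(2+\nu(\sigma))\le\varepsilon$ for $\sigma\le\sigma_*$, and $\nu(\sigma)\le13(1+\delta)$ for $\sigma>\sigma_*$. So (20) has $O(\ln(2m/\rho))$ terms, each of size $O(\sqrt{1+\delta})$.

Finally, a unit vector $\sum\lambda_ia_i$ with $\lambda\ge0$ satisfies $\rho\sum\lambda_i\le1$. Hence $\|g_{T_0}\|\le\rho^{-1}\max_i|\langle a_i,g\rangle|$, which gives the last bound. ∎

If the data are themselves noisy, only noise levels close to the actual one affect the number of steps per digit.

**Corollary 3.2** *Let $z=\bar z+\bar\sigma g$ and $0<\varepsilon\le\bar\sigma^2$. Let $M\ge\bar\sigma$ satisfy (16); it may depend on $z$. Let $\bar k$ be the supremum, over $\bar\sigma\le\sigma\le\sqrt2\,\bar\sigma$, of the expected number of constraints that bind at the projection of $\bar z+\sigma g$ onto $P$. Then the expected number of Newton steps is*
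$$
O\Big(\ln^5(2m)\Big[\mathbb E\sqrt{M/\bar\sigma}+\sqrt{1+\bar k}\;\ln\frac{2m\bar\sigma^2}{\varepsilon}\Big]\Big).
$$

**Proof:** The terms of the sum in (20) with $\sigma_j>\bar\sigma$ add up to $O(\sqrt{M/\bar\sigma})$. Each remaining $\sigma_j$ lies in a separate interval $(2^{-i-1}\bar\sigma,2^{-i}\bar\sigma]$ with $0\le i\le\log_4((m+2)\bar\sigma^2/\varepsilon)$, and then $\nu(\sigma_j)\le4\nu(2^{-i}\bar\sigma)$. For a fixed $\sigma\le\bar\sigma$, the variances of the two independent noises add. So (3), applied at $\bar z$, gives $\mathbb E\nu(\sigma)\le\bar k$. Jensen's inequality completes the proof. ∎

## 4 Example

In the linear-quadratic control problem of [4], $z$ is the optimal process without inequality constraints. Each $a_i$ is obtained from the same problem with zero initial state and an added linear term. Thus $G$ and $c$ come from one Riccati equation and $m+1$ pairs of linear differential equations. After that, a step (15) costs $O(m^3)$ operations, as does the $m\times m$ linear system in the Newton step of [4]. The perturbation in (2) amounts to asking the regulator to track a white-noise reference signal.

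We estimate $K$ in a simple case. Given $\bar u\in L_2[0,1]$, consider
$$
\frac12\int_0^1(u-\bar u)^2\,dt\to\min,\qquad \dot y=u,\quad y(0)=0,\qquad y(i/m)\le b_i\quad(i=1,\dots,m). \tag{21}
$$
Here $X=L_2[0,1]$, $z=\bar u$, and $a_i$ is the normalized indicator function of $[0,i/m]$. The rank of the constraints is $m$. Put $\bar y(t)=\int_0^t\bar u$.

**Proposition 4.1** *Suppose that $\{1,\dots,m\}$ splits into $\ell$ blocks of consecutive indices, on each of which $b_i-\bar y(i/m)$ is an affine function of $i$. Then $k(\sigma)\le\ell(2+\ln m)$ for all $\sigma>0$.*

**Proof:** The numbers $R_i=\int_0^{i/m}g$ form a random walk with independent, identically distributed Gaussian steps. The optimal control of the perturbed problem is $\bar u+\sigma g-\sum\lambda_ia_i$ with $\lambda\ge0$. The function $\psi(t)=-\int_0^t\sum\lambda_ia_i$ is convex, and the constraints read
$$
\psi(i/m)\le b_i-\bar y(i/m)-\sigma R_i .
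$$
If the $i$-th constraint binds, then the right-hand side, restricted to the block containing $i$, touches its greatest convex minorant at $i$.

On a block of $n+1$ indices the right-hand side is a random walk with $n$ independent, identically distributed steps that have a density. Almost surely it touches the minorant only at the vertices. By a theorem of Sparre Andersen [12], the convex minorant of such a walk has on average $1+\frac12+\dots+\frac1n$ edges. It therefore has on average at most $2+\ln m$ vertices. ∎

Every $a_i$ is at least $1$ on $[0,1/m]$, so $\sum\lambda_i^*\le\sqrt m\,\|z-x^*\|$. If $f_0>0$ is the cost of any feasible control, we may take $M^2=2mf_0$. For $\varepsilon\le f_0$, Theorem 3.2 gives
$$
O\big(\sqrt\ell\,\ln^{11/2}(2m)\,\ln(2mf_0/\varepsilon)\big)
$$
Newton steps. Problem (21) can also be solved directly by a convex hull computation. The point of the example is that a general algorithm, which is told nothing about this structure, needs only polylogarithmically many steps per digit when $\ell$ is fixed.

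The unweighted trajectory is long even in the case $\bar u=0$, $b=0$, where $\ell=1$. Its points then satisfy $x_\beta=\beta^{-1/2}x_1$ and $\beta\|x_\beta\|^2=m$. Its length in the metrics of [4] is therefore exactly $\sqrt{m/2}$ per unit of $\ln\beta$.

## 5 Concluding Remarks

We have shown that, given a bound for the multipliers, the number of Newton steps per digit for problem (1) is bounded by the square root of a noise-averaged count of binding constraints, up to logarithmic factors. This count does not change when redundant inequalities are added. It never exceeds the rank and can be exponentially smaller.

The worst case is not improved: for $m$ orthogonal constraints whose hyperplanes pass through $z$, one has $\nu\equiv m/2$. Proposition 2.2 bounds the total weight from below, but it is not a lower bound for the number of steps of an arbitrary algorithm. We have assumed exact arithmetic and have not optimized the constants or the power of $\ln m$. We do not know whether $K$ can be replaced by the number of constraints that bind at $x^*$ itself.

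## References

[1] A. El Alaoui and M. W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, *Advances in Neural Information Processing Systems* 28, 2015.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Information and Inference* 3 (2014), 224–294.

[3] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, *Proc. 52nd ACM Symposium on Theory of Computing*, 2020.

[4] L. Faybusovich and J. B. Moore, A long-step path-following algorithm for the convex quadratic programming problem in a Hilbert space, *Proc. 34th IEEE Conference on Decision and Control*, 1995.

[5] M. P. Laiu and A. L. Tits, A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme, arXiv:1810.09243.

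[6] Y. T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\text{rank}})$ linear system solves, arXiv:1910.08033.

[7] C.-H. Liu, A. Sidford and T.-W. Tu, Near-optimal parallel $M$-matrix scaling, arXiv:2610.22302.

[8] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Annals of Statistics* 28 (2000), 1083–1104.

[9] S. Oymak and B. Hassibi, Sharp MSE bounds for proximal denoising, *Foundations of Computational Mathematics* 16 (2016), 965–1029.

[10] M. Pilanci and M. J. Wainwright, Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence, *SIAM Journal on Optimization* 27 (2017), 205–245.

[11] N. Soheili and J. Peña, A smooth perceptron algorithm, *SIAM Journal on Optimization* 22 (2012), 728–737.

[12] E. Sparre Andersen, On the fluctuations of sums of random variables II, *Mathematica Scandinavica* 2 (1954), 195–223.

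[13] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Mathematical Programming* 73 (1996), 291–341.

[14] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619.
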